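# Beyond Observed Pairs: Minimax Treatment Effect Estimation When the Pairing Must Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual treatment effects (ITE) can be estimated by comparing outcomes of examples that are close in an embedding of the covariates. In practice the embedding is learned from data. We determine the statistical price of learning it, with no model for treatment assignment beyond strict overlap. Suppose the embedding takes $K$ values and there are $2^D$ candidates for the embedding and the effect, with $D\le K$. When the embedding is given, the worst-case minimax ITE risk is $\sqrt{KD}/n$. When it must be learned, the risk is $K^{3/4}D^{1/4}/n$. Both rates are sharp up to constants whenever they are below one. For a constant effect and a Lipschitz baseline that depends on one of two regular blocks of $k\ge5$ covariates, the minimax error is $n^{-4/(3k+4)}$, whereas $n^{-2/(k+2)}$ is attainable if the block is known. The upper bounds use a new loss on chains of four observed examples. The lower bounds construct models with different effects that look alike on all matched pairs and triples.

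## 1. Introduction

Choosing a drug dose or a discount requires knowing how one individual's outcome changes with the treatment. Observational data show each individual under a single treatment. Moreover, the baseline outcome is often far more complicated than the effect. Comparing similar individuals addresses both difficulties, because their baselines cancel.

PairNet (Nagalapatti et al., 2024) turns this idea into a loss on pairs of observed outcomes. It forms the pairs in a learned embedding, but its analysis takes the neighbour distribution as given and assumes an invertible representation. One of its experiments isolates what this leaves open. The outcomes there depend on one of two blocks of covariates, and pairing on the correct block gives the lowest error. A learner is not told which block is correct. *Can we learn whom to pair without learning the baseline, and at what cost?*

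We answer this question with the following contributions.

1. We introduce the **chain loss**, which evaluates a pair matched under one embedding using its neighbours under another. It uses only observed outcomes and applies to discrete and continuous treatments.
2. We find the minimax ITE risk for learned discrete embeddings under arbitrary covariate distributions. With two candidates, order $K^{3/4}$ examples are necessary and sufficient. This lies strictly between the $K^{1/2}$ needed with a given embedding and the $K$ needed to learn the baseline.
3. For regular continuous embeddings, we prove an oracle inequality that allows misspecification, and a lower bound with the same exponent.

## 2. Problem Statement

We observe $n$ independent copies of $(X,T,Y)$. Let $\mu(x,t)=\mathbb E[Y\mid X=x,T=t]$, and fix a reference distribution $\nu$ on treatments. Define the seminorm and the **ITE risk**

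$$\|f\|^2=\mathbb E_X\operatorname{Var}_{t\sim\nu}f(X,t),\qquad \epsilon_{\rm ITE}(\hat\tau)=\|\hat\tau-\mu\|^2 .$$

The risk is half the mean squared error of $\hat\tau(X,t)-\hat\tau(X,t')$ as an estimate of $\mu(X,t)-\mu(X,t')$, for independent $t,t'\sim\nu$.

**Assumptions.** (A1) Consistency and unconfoundedness hold, so these contrasts are causal. (A2) $|Y|\le1$. (A3) Strict overlap holds: $P(T\in\cdot\mid X)\ge\kappa\nu$ almost surely. In particular,

$$\operatorname{Var}(f(X,T)\mid X)\ge\kappa\operatorname{Var}_\nu f(X,\cdot).\tag{1}$$

**Candidates.** A candidate $g=(\psi,\tau)$ consists of an embedding $\psi$ and an effect function $\tau(x,t)$ with $|\tau|\le1$. It is *valid* if

$$\mu(X,T)=h(\psi(X))+\tau(X,T)\quad\text{almost surely}$$

for some unknown *head* $h$ with $|h|\le2$. The learner is given a class $\mathcal G$ of at most $2^D$ candidates, where $1\le D\le n$ is an integer. We consider two settings.

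- *Discrete embeddings:* $\psi$ takes values in $[K]$, and $h$ is otherwise arbitrary.
- *Continuous embeddings:* $\psi$ takes values in $[0,1)^k$, and $h$ is $1$-Lipschitz for the supremum norm.

**Challenges.** The expected pair loss is a model error plus the noise variances of the paired examples. When good matches are rare, two embeddings find their matches in different parts of the population. The noise terms then differ, so the smaller pair loss need not belong to the valid candidate. Meanwhile, with $n\ll K$, most values of $h$ are never observed.

## 3. Related Work

### 3.1 Estimation with a given geometry

**Meta-learners.** Kennedy et al. (2024) derive minimax rates under smoothness of the baseline and the propensity score. Hou and Li (2026) study how these rates depend on the covariate density. Kim (2026) uses kernel methods to adapt to a simple effect.

**Matching methods.** Close pairs appear in the higher-order estimation theory of Robins et al. (2008). Gao and Han (2020) show that selected pairs give nearly minimax ITE estimates for Hölder exponents at most one. Zeng et al. (2024) obtain squared error $K/n^2+1/n$ for a constant effect and a known $K$-valued confounder. These are the closest causal results. In both, the variables to match on are given.

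### 3.2 Estimation with a learned geometry

**Representation learning.** Shalit et al. (2017) and Nagalapatti et al. (2024) bound ITE risk by a loss plus a distance between distributions, for invertible representations.

**Feature selection.** Beretta et al. (2025) show that selecting the relevant variables of a noiseless Boolean function takes order $(\sqrt{KD}+D)/\varepsilon$ examples. Here $K$ counts the values of a variable set and $2^D$ counts the candidate sets. In their problem, one disagreeing pair refutes a candidate. In our noisy problem, the optimal exponent of $K$ is larger.

**Techniques.** Removing unknown noise variances by multiplying independent residuals is the leave-out principle, as in Kline et al. (2020). Our selection rule follows Birgé (2006), and we use the standard test between convex sets (Goldenshluger et al., 2015). In a lower bound for variance estimation, Aronow and Lopatto (2026) tilt a prior to cancel a Poisson normalizer and then compare connected components. We use both devices. To our knowledge, the chain loss, the moment construction on trees and the rates for learned embeddings are new.

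## 4. The Chain Loss

The *cells* of a discrete embedding are its level sets. The cells of a continuous embedding are the preimages of dyadic cubes of side $r$. Write $i\sim_g j$ if $X_i$ and $X_j$ share a cell of the embedding of $g$. Define the pair residual

$$R_g(i,j)=(Y_i-Y_j)-\big(\tau(X_i,T_i)-\tau(X_j,T_j)\big).$$

For an exact match the head cancels, and $R_g(i,j)^2$ is PairNet's loss.

A *chain for $g'$ against $g$* consists of four distinct examples with $i_1\sim_g i_2\sim_{g'}i_3\sim_g i_4$. Its **chain loss** is

$$U=\underbrace{R_{g'}(i_2,i_3)^2}_{\text{pair loss}}+\underbrace{R_{g'}(i_2,i_3)\big\{R_g(i_1,i_2)+R_g(i_3,i_4)\big\}}_{\text{noise correction}} .$$

Let $\mathbf X,\mathbf T$ denote all covariates and treatments, and put $\bar R_g=\mathbb E[R_g\mid\mathbf X,\mathbf T]$. The loss $U$ is the middle residual times the sum of all three residuals. The outcomes $Y_{i_2},Y_{i_3}$ cancel in that sum, so the two factors are conditionally independent. Hence

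$$\mathbb E[U\mid\mathbf X,\mathbf T]=\bar R_{g'}(i_2,i_3)\big\{\bar R_g(i_1,i_2)+\bar R_{g'}(i_2,i_3)+\bar R_g(i_3,i_4)\big\}.\tag{2}$$

No noise variance remains. For discrete embeddings, (2) is zero if $g'$ is valid, and equals $\bar R_{g'}(i_2,i_3)^2$ if $g$ is valid.

Let $S(g'|g)$ be the total loss of a family of disjoint chains for $g'$ against $g$. We compare two candidates in one of two ways.

- **Chain duel.** Candidate $g$ wins if $S(g|g')<S(g'|g)$.
- **Distance duel.** Let $\mathcal C_g\subset\mathbb R^n$ be the compact convex set of vectors $(h(\psi(X_i))+\tau(X_i,T_i))_i$ over all heads. Take closest points of $\mathcal C_g$ and $\mathcal C_{g'}$. The candidate whose point is nearer to $(Y_i)_i$ wins.

**Algorithm 1.**

1. Hold a duel between every two candidates, as specified in Appendix A. Break ties arbitrarily.
2. Score $g$ by the largest $\|\tau-\tau'\|_n$ over candidates $g'$ that beat it, or zero if none does. Here $\|\cdot\|_n$ uses the empirical covariate distribution.
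3. Return the effect function $\hat\tau$ of a candidate with the lowest score.

## 5. ITE Risk Bounds

**Notation.** Put $\ell=D+\log(1/\delta)$. Constants $c,C$ and the symbols $\lesssim,\asymp$ may depend on $\kappa$ and, for continuous embeddings, on $k$ and the constant $B$ below. Upper bounds hold for every treatment space. Lower bounds use binary treatments and outcomes, uniform $\nu$, and propensity scores in $[1/3,2/3]$.

**Theorem 5.1 (Discrete embeddings).** *Let $m=4$ for general classes, and $m=2$ for classes whose candidates share one embedding.*

*(a) If $\mathcal G$ contains a valid candidate, then with probability at least $1-\delta$,*

$$\epsilon_{\rm ITE}(\hat\tau)\le C\,\frac{\ell+K^{1-1/m}\ell^{1/m}}n .$$

*(b) For all $K,D,n$, there is such a class for which every estimator has*

$$\epsilon_{\rm ITE}\ge c\min\Big\{1,\ \frac{D+K^{1-1/m}D^{1/m}}n\Big\}$$

*with probability at least $1/4$, under some distribution with a valid candidate.*

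The proof is in Appendices B.2 and C.3.

**Definition 5.2.** A continuous embedding is *$B$-regular* if, for every dyadic cube $Q$, the probability $P(\psi(X)\in Q)$ is zero or lies in $[\operatorname{vol}(Q)/B,\ B\operatorname{vol}(Q)]$. A density between $1/B$ and $B$ suffices. We also define

$$A(g)=\min_h\mathbb E\big(\mu(X,T)-\tau(X,T)-h(\psi(X))\big)^2,$$

$$V(g)=\mathbb E\operatorname{Var}\big(\mu(X,T)-\tau(X,T)\mid\text{the $g$-cell of }X\big).$$

Thus $A(g)$ is an approximation error and $2V(g)$ is a noiseless pair loss. The next lemma shows that chain losses compare noiseless pair losses.

**Lemma 5.3.** *Suppose every cell of $g$ and $g'$ has probability zero or in $[1/(BK),B/K]$. Let $\ell\le n\le K/B$ and $N=n^4/K^3$. With the sampled chains of Appendix A, with probability at least $1-Ce^{-\ell}$,*

$$S(g'|g)-S(g|g')\ge cNV(g')-CNV(g)-C(\sqrt{N\ell}+\ell).$$

The proof is in Appendix B.3.

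**Theorem 5.4 (Continuous embeddings).** *Let $k\ge3$.*

*(a) If all embeddings in $\mathcal G$ are $B$-regular, then with probability at least $1-\delta$,*

$$\epsilon_{\rm ITE}(\hat\tau)\le C\Big[\min_{g\in\mathcal G}A(g)+\frac\ell n+\min\Big\{n^{-2/k},\ \Big(\frac{\ell}{n^4}\Big)^{2/(3k+4)}\Big\}\Big].$$

*(b) For every $\gamma>0$ and all $D,n$, there is a class for which every estimator has*

$$\epsilon_{\rm ITE}\ge c_\gamma\Big[\frac Dn+\min\Big\{n^{-2/k-2\gamma},\ \Big(\frac D{n^4}\Big)^{2/(3k+4)}\Big\}\Big]$$

*with probability at least $1/4$, under some distribution with a valid candidate and with all embeddings $2^{k+3}$-regular.*

The proof is in Appendices B.4 and C.3. The theorem settles the two-block problem for constant effects.

**Corollary 5.5.** *Let $X=(X^{(0)},X^{(1)})\in[0,1)^{2k}$ with $k\ge5$, where both blocks are $B$-regular and $B\ge2^{k+3}$. Let $T$ be binary, $\nu$ uniform and $\kappa\le2/3$. Suppose $\mu=h(X^{(\sigma)})+\theta T$, where $\sigma\in\{0,1\}$, $|\theta|\le1$ and the head $h$ are unknown. At confidence $9/10$, the minimax absolute error for $\theta$ is of order $n^{-4/(3k+4)}$. If $\sigma$ is known, it is $O(n^{-2/(k+2)})$.*

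The following proposition explains why our loss needs four examples.

**Proposition 5.6.** *There is $\rho>0$ such that, for all large $K$, there are distributions $P_0,P_1$ with the same law of $(X,T)$ on $[K]^2\times\{0,1\}$ and the following properties.*

1. *Under $P_0$, the first coordinate is a valid embedding and the effect is $0$. Under $P_1$, the second is valid and the effect is $\rho$.*
2. *Take at most three independent examples, conditioned on a tree of matches connecting them, each match in either coordinate. The laws of their treatments and outcomes under $P_0$ and $P_1$ differ by $O(1/K)$ in total variation.*

Both statements are proved in Appendix C.4.

### 5.1 Comparison with bounds of existing methods

| Approach | ITE risk, discrete case, $D\le K$ | Absolute error in Corollary 5.5 |
|---|---|---|
| Standard bound from fitting the outcomes | $K/n$ | $n^{-1/(k+2)}$ |
| **Learned embedding (minimax)** | $K^{3/4}D^{1/4}/n$ | $n^{-4/(3k+4)}$ |
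| Given embedding | $\sqrt{KD}/n$ | $n^{-2/(k+2)}$ |

**Remark.** The guarantees for a given embedding cannot survive a data-driven choice of embedding. The loss is polynomial even with two candidates.

**Remark.** For bounded $D$ and $K^{3/4}\ll n\ll K$, the effect can be estimated consistently although the baseline cannot.

## 6. Conclusion

Learning whom to pair is a statistical problem with its own exponent. It is harder than estimating an effect from correct pairs and easier than learning the outcomes. Extending each pair by two neighbours from a competing embedding removes the unknown noise variances and leads to the optimal rate.

---

# Appendix

## A. Details of Algorithm 1

Fix $g=(\psi,\tau)$ and $g'=(\psi',\tau')$. Put

$$\Delta=\tau-\tau',\qquad v(x)=\operatorname{Var}_\nu\Delta(x,\cdot)\in[0,4],\qquad v_i=v(X_i),\qquad d=\operatorname{dist}(\mathcal C_g,\mathcal C_{g'}).$$

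**Discrete embeddings.** If $\psi=\psi'$ or $d>2\sqrt{2\ell}$, use the distance duel. Otherwise, let $N_s$ be the largest number such that the examples with $v_i\ge s$ contain $N_s$ disjoint chains for $g'$ against $g$, and also $N_s$ disjoint chains for $g$ against $g'$. Choose $s$ to maximize $N_ss^2$. Hold the chain duel with two such families, selected using $\mathbf X$ only.

**Continuous embeddings.** Choose a dyadic $r\le1$ within a factor two of $(\ell/n^4)^{1/(3k+4)}$, and put $K=r^{-k}$. If $n>K/B$, use the distance duel. Otherwise use the chain duel, sampling the chains for $g'$ against $g$ as follows.

1. Form four consecutive batches of independent Poisson$(n/40)$ sizes. If the data run out, return no chains. This has probability at most $e^{-n}$.
2. Visit the $g'$-cells in a fixed order. If a cell meets batches 1 and 2, *draw* the pair $(i_2,i_3)$ of its first examples from these batches.
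3. *Keep* the pair unless an earlier drawn pair has its first member in the $g$-cell of $i_2$, or its second member in the $g$-cell of $i_3$.
4. *Complete* a kept pair with the first batch-3 example $i_1\sim_g i_2$ and the first batch-4 example $i_4\sim_g i_3$, if both exist.

The resulting chains are disjoint. The reverse family is sampled symmetrically.

## B. Theoretical Analysis: Upper Bounds

### B.1 Preliminaries

After adding a constant to $\ell$, it suffices to obtain failure probability $C2^De^{-\ell}$. We may assume $\ell\le n$, since the risk is at most $4$. Call an event *likely* if it has probability at least $1-Ce^{-\ell}$. We use Hoeffding's inequality and two further facts.

**(F1)** Let $Z$ be a sum of adapted $[0,1]$-valued variables, and $\bar Z$ the sum of their conditional means given the past. Then $\bar Z/2-\ell\le Z\le2\bar Z+\ell$ is likely. This follows from Markov's inequality, using $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$.

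**(F2)** (Talagrand, 1996.) A convex $1$-Lipschitz function $f$ of independent variables in $[-2,2]$ satisfies $P(|f-\operatorname{median}f|>t)\le4e^{-t^2/64}$. Hence $f\ge(\mathbb Ef^2)^{1/2}-C\sqrt\ell$ is likely when $f\ge0$.

**Lemma B.1.** *Fix $g\in\mathcal G$ and $\varepsilon\ge\ell/n$. Suppose $g$ is likely to beat each $g'$ with $\|\tau-\tau'\|^2\ge\varepsilon$. Then $\|\hat\tau-\tau\|^2\lesssim\varepsilon$ with probability at least $1-C2^De^{-\ell}$.*

*Proof.* By (F1), each of $\|\tau-\tau'\|^2$ and $\|\tau-\tau'\|_n^2$ is likely to be at most twice the other plus $C\ell/n$. Take a union bound over $g'$. The score of $g$ is then $O(\sqrt\varepsilon)$, and so is that of the selected candidate. If these two candidates differ, one beats the other. Their empirical distance is therefore $O(\sqrt\varepsilon)$, and so is their population distance. ∎

**Lemma B.2.** *Let $\boldsymbol\Delta=(\Delta(X_i,T_i))_i$.*

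*(i) Given $\mathbf X,\mathbf T$, suppose $(\mu(X_i,T_i))_i$ is within distance $\eta$ of $\mathcal C_g$ and $d>2\eta+2\sqrt{2\ell}$. Then $g$ is likely to win the distance duel.*

*(ii) Given $\mathbf X$, it is likely that $d\ge\mathbb E[d^2\mid\mathbf X]^{1/2}-C\sqrt\ell$.*

*(iii) If $E$ is a subspace of dimension at most $q$ determined by $\mathbf X$, then for all $s>0$,*

$$\mathbb E[\operatorname{dist}(\boldsymbol\Delta,E)^2\mid\mathbf X]\ge\kappa\Big(\sum_i\min(v_i,s)-qs\Big).$$

*Proof.* (i) By convexity, the mean vector lies on the side of $g$, at distance at least $d/2-\eta$ from the hyperplane bisecting the closest points. Apply Hoeffding's inequality in the normal direction.

(ii) The number $d$ is the distance from $\boldsymbol\Delta$ to the convex set

$$\mathcal A=\{(h'(\psi'(X_i))-h(\psi(X_i)))_i: h,h'\text{ heads}\},$$

which depends only on $\mathbf X$. Apply (F2).

(iii) Let $\Pi$ be the projection onto $E$. By independence and (1), the expectation is at least $\kappa\sum_i(1-\Pi_{ii})\min(v_i,s)$. Now use $\sum_i\Pi_{ii}\le q$. ∎

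The next lemma is a birthday bound for chains. Its first step is the splitting device of Diakonikolas and Kane (2016).

**Lemma B.3.** *Let $m\in\{2,4\}$, let both embeddings have at most $K$ cells, and consider a set of covariates with probability $p$. Let $N\ge1$ be an integer with $np\ge C(K^{1-1/m}N^{1/m}+N)$. With probability at least $1-4e^{-N}$, the examples in this set contain $N$ disjoint $g$-matched pairs if $m=2$, and $N$ disjoint chains for $g'$ against $g$ if $m=4$.*

*Proof.* Replace $K$ by $\max(K,8\cdot18^4N)$. View each example in the set as an edge joining a row (its $g$-cell) to a column (its $g'$-cell). A walk of $m$ distinct examples that starts at a column is a pair or a chain of the required kind.

Split each vertex of mass $w$ into $\lceil wK/p\rceil$ copies, sending each example to a uniformly random copy. There are now at most $4K$ vertices, each of mass at most $p/K$. Repeatedly delete any vertex whose remaining mass is below $p/(8K)$, together with its edges. This removes mass at most $p/2$, so at least $K/2$ columns survive.

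Use $m$ batches of $n_0=\lfloor n/4\rfloor$ examples, and put $\vartheta=\min\{n_0p/(32K),1/18\}$. The hypothesis gives $K\vartheta^m\ge8N$. Start with an empty walk at every surviving column.

Suppose we have $a$ walks with distinct endpoints, and scan the next batch. Extend a walk whenever a surviving edge joins its endpoint to a vertex not yet reached in this batch. Each walk is extended at most once per batch. After $b\le a/18$ extensions, the next example succeeds with probability at least

$$\frac{(a-b)p}{8K}-\frac{bp}K\ge\frac{ap}{16K}.$$

By Chernoff's bound, at least $a\vartheta$ walks are extended with probability at least $1-e^{-a\vartheta/4}$. At every stage $a\vartheta\ge K\vartheta^m/2\ge4N$, which proves the claim. ∎

### B.2 Proof of Theorem 5.1(a)

Enlarging $K$, assume $K\ge\ell$. Let $g$ be valid. For a competitor $g'$, take $m=2$ if $\psi'=\psi$ and $m=4$ otherwise. Put $s_0=(\ell/K)^{1/m}$ and $M=Ks_0\ge\ell$. By Lemma B.1, it suffices to show that $g$ is likely to win when $\mathbb Ev\ge C_0M/n$, for a large constant $C_0$.

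By Lemma B.2(i), the probability that $d>2\sqrt{2\ell}$ and $g$ loses is at most $Ce^{-\ell}$. There are two cases.

*Case 1: $\mathbb E\min(v,s_0)\ge C_0M/(2n)$.* The set $\mathcal A$ lies in a subspace of dimension at most $2K$. By (F1) and Lemma B.2(iii), it is likely that $\mathbb E[d^2\mid\mathbf X]\ge\kappa(C_0/4-3)M$. Lemma B.2(ii) then makes $d>2\sqrt{2\ell}$ likely.

*Case 2: $\int_{s_0}^4P(v>s)\,ds\ge C_0M/(2n)$.* Since $\int_0^4s^{-1/2}ds=4$, some $s\in[s_0,4]$ satisfies

$$nP(v>s)\ge C_0M/(8\sqrt s).$$

Put $N=\lceil C_1\ell s^{-m/2}\rceil\ge\ell$, with $C_1$ large. Because $s\ge s_0$ and $K\ge\ell$, we have $K^{1-1/m}N^{1/m}+N\le C(C_1)M/\sqrt s$. For large $C_0$, Lemma B.3 therefore applies to $\{v>s\}$.

If $m=2$, every vector in $\mathcal A$ is constant on each of the $N$ pairs. Thus $d^2\ge\frac12\sum_{\text{pairs}}(\boldsymbol\Delta_i-\boldsymbol\Delta_j)^2$. It follows that $\mathbb E[d^2\mid\mathbf X]\ge\kappa Ns\ge\kappa C_1\ell$, and we finish as in Case 1.

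If $m=4$, apply Lemma B.3 in both directions. The threshold $\hat s$ chosen by the algorithm is then likely to satisfy $N_{\hat s}\hat s^2\ge C_1\ell$. By (1) and (2),

$$\mathbb E[S(g|g')\mid\mathbf X]=0,\qquad\mathbb E[S(g'|g)\mid\mathbf X]\ge\kappa N_{\hat s}\hat s .$$

Given $\mathbf X$, each sum has independent bounded terms. Both deviations are therefore likely to be at most $C\sqrt{N_{\hat s}\ell}$. For large $C_1$, candidate $g$ is likely to win the chain duel. ∎

### B.3 Proof of Lemma 5.3

Define the link weight

$$w_g(x,x')=\tfrac1{16}\mathbb E[\bar R_g(1,2)^2\mid X_1=x,X_2=x']\in[0,1].$$

Summing over the $g$-cells $Q$ of positive probability gives

$$\frac1K\sum_Q\mathbb E[w_g\mid X_1,X_2\in Q]=\frac1{8K}\sum_Q\operatorname{Var}(\mu-\tau\mid Q)\asymp V(g).\tag{3}$$

The same holds for $g'$.

*Step 1: upper bounds on total weights.* Fix one of the two families, and a link position that is matched under $g$. Give each possible chain the weight $w=w_g$ of that link. Given the link, each of the two remaining examples attaches with probability at most $B/K$. By (3), the expected total weight of all possible chains is at most $CNV(g)$.

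We now argue as in Erdős and Tetali (1990). The total weight $Z$ of any disjoint family satisfies

$$e^Z\le\sum_{\text{disjoint families }\mathcal F}\ \prod_{\text{chains in }\mathcal F}(e^w-1).$$

Disjoint index tuples are independent, so the right side has expectation at most $\exp(CNV(g))$. Hence $Z\le CNV(g)+\ell$ is likely. The same argument applies to $g'$-links. With weight one, it shows that both families are likely to have size at most $CN+\ell$.

*Step 2: a lower bound for the middle links of $S(g'|g)$.* Up to an event of probability $e^{-n}$, the batches are independent Poisson processes. Put $\lambda=n/(40K)$, so that $B\lambda\le1/40$. A batch meets a given cell of positive probability with probability at least $\lambda/(2B)$.

For a $g'$-cell $Q'$, let $\omega_{Q'}$ be the $w_{g'}$-weight of its drawn pair, or zero if there is none. Draws in different cells are independent. By (3),

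$$\Omega:=\sum_{Q'}\mathbb E\omega_{Q'}\ge cK\lambda^2V(g').$$

For a $g$-cell $Q$ and $j\in\{2,3\}$, let $f_j(Q)=\sum_{Q'}\mathbb E[\omega_{Q'}1\{X_{i_j}\in Q\}]$, where $i_j$ refers to the pair drawn in $Q'$. The expected number of drawn pairs with $X_{i_j}\in Q$ is at most $B\lambda$. Thus $f_j\le B\lambda$, and $\sum_Qf_j(Q)=\Omega$. Define

$$H=\sum_{\text{drawn pairs}}\big[f_2(\text{$g$-cell of }i_2)+f_3(\text{$g$-cell of }i_3)\big].$$

This is a sum of independent $[0,1]$-valued terms, with mean at most $2B\lambda\Omega$. So $H\le\Omega/4+\ell$ is likely.

A pair is discarded only if one of its members falls in a previously occupied cell. Hence the conditional means of the kept weights, given earlier cells, sum to at least $\Omega-H$. By (F1), the kept weight is likely to be at least $3\Omega/8-3\ell/2$.

Kept pairs are completed independently, each with probability at least $(\lambda/2B)^2$. Applying (F1) again, the middle links are likely to have total weight at least $cNV(g')-C\ell$.

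*Step 3: comparison.* For every $\eta>0$,

$$\tfrac12x^2-y^2-z^2\le x(x+y+z)\le\big(1+\tfrac1{2\eta}\big)x^2+\eta(y^2+z^2).$$

In (2), apply the left inequality to $S(g'|g)$ and the right inequality to $S(g|g')$. Given $\mathbf X$ and the batches, Steps 1 and 2 bound the mean difference below by

$$(c-C\eta)NV(g')-C_\eta\big(NV(g)+\ell\big).$$

Choose $\eta$ small. By Hoeffding's inequality, both deviations are likely to be at most $C\sqrt{(N+\ell)\ell}$. ∎

### B.4 Proof of Theorem 5.4(a)

Let $g$ minimize $A(g)$, and call the minimum $A$. By (1), $\|\tau-\mu\|^2\le A/\kappa$. It therefore suffices to bound $\|\hat\tau-\tau\|^2$ by Lemma B.1.

*Suppose $n\le K/B$.* Then $r\le n^{-1/k}$ and $N=n^4r^{3k}\asymp\ell/r^4$. The Lipschitz condition and (1) give

$$V(g)\le2A+2r^2,\qquad V(g')\ge\kappa\|\mu-\tau'\|^2\ge\tfrac\kappa2\|\Delta\|^2-A.$$

By Lemma 5.3, $g$ is likely to win whenever $\|\Delta\|^2\ge C(A+r^2)$.

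*Suppose $n>K/B$.* Then $n^{-1/k}\lesssim r$. For $j\ge0$, let $I_j=\{i:4^{-j}<v_i\le4^{1-j}\}$. Let $d_j$ be the distance from $\boldsymbol\Delta$ to $\mathcal A$ on the coordinates $I_j$, so that $d^2\ge\sum_jd_j^2$.

Approximate both heads by constants on cubes of side $\sqrt\kappa\,2^{-j}/4$. On $I_j$, every vector of $\mathcal A$ is then within $\sqrt\kappa\,2^{-j}/2$, coordinatewise, of a subspace $E_j$ of dimension at most $C2^{jk}$. Hence

$$d_j^2\ge\tfrac12\operatorname{dist}(\boldsymbol\Delta|_{I_j},E_j)^2-\tfrac\kappa44^{-j}|I_j|.$$

Lemma B.2(iii), applied on $I_j$, gives $\mathbb E[d_j^2\mid\mathbf X]\ge\frac\kappa44^{-j}(|I_j|-C2^{jk})$.

Sum over the levels with $2^{jk}\le n$. The remaining levels contribute at most $4n^{1-2/k}$ to $\sum_iv_i$. Since $k>2$,

$$\mathbb E[d^2\mid\mathbf X]\ge\frac\kappa{16}\sum_iv_i-Cn^{1-2/k}.$$

By (F1), it is likely that $\sum_iv_i\ge n\|\Delta\|^2/2-C\ell$, and that the mean vector has squared distance at most $2nA+C\ell$ from $\mathcal C_g$. By Lemma B.2(i) and (ii), $g$ is likely to win whenever $\|\Delta\|^2\ge C(A+\ell/n+n^{-2/k})$. ∎

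## C. Theoretical Analysis: Lower Bounds

An example is again an edge between a row and a column. In a sparse sample these edges form small trees. We construct a row baseline with no effect and a column baseline with a nonzero effect whose outcomes have the same law on every tree with at most three edges.

### C.1 Matching moments on trees

A *kernel* consists of finite type sets $\mathcal U,\mathcal V$, positive probability vectors $\pi,\pi'$ on them, and functions $W_0,W_1\ge0$ on $\mathcal U\times\mathcal V$. We require $W_0\le2W_1\le4W_0$. We also require every row average (under $\pi'$) and every column average (under $\pi$) of $W=W_0+W_1$ to lie in $[1,2]$.

A *tree* $F$ has at least one edge. Each edge $e$ joins a row vertex $i(e)$ to a column vertex $j(e)$ and carries a label $t_e\in\{0,1\}$. Isomorphisms preserve sides and labels. Give an assignment of types $(\alpha_i),(\beta_j)$ to the vertices the weight

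$$\prod_i\pi(\alpha_i)\prod_j\pi'(\beta_j)\prod_eW_{t_e}(\alpha_{i(e)},\beta_{j(e)}).\tag{4}$$

Write $\langle\cdot\rangle_F$ for expectation under the normalized weights.

The *mixture* of finitely many kernels with probabilities $p_\omega>0$ is their disjoint union. In component $\omega$, multiply $\pi,\pi'$ by $p_\omega$ and divide $W_t$ by $p_\omega$. Set $W_t=0$ between components. The result is a kernel. Since a tree has one more vertex than edges, the weights (4) in component $\omega$ are multiplied by $p_\omega$.

The first lemma adapts the classical linear independence of homomorphism counts (see Lovász, 2012).

**Lemma C.1.** *For each $L$ there is a kernel with the following property. Let $\phi(F,i)$ be any isomorphism-invariant function of a tree with at most $L$ edges and one of its rows. Then some $a:\mathcal U\to\mathbb R$ satisfies $\langle a(\alpha_i)\rangle_F=\phi(F,i)$ for all $(F,i)$. The same holds for columns.*

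*Proof.* Let $H_{F,i}(\alpha)$ be the sum of (4) over assignments with $\alpha_i=\alpha$, omitting the factor $\pi(\alpha)$. Then

$$\langle a(\alpha_i)\rangle_F=\frac{\sum_\alpha\pi(\alpha)a(\alpha)H_{F,i}(\alpha)}{\sum_\alpha\pi(\alpha)H_{F,i}(\alpha)} .$$

It suffices to make the functions $H_{F,i}$ linearly independent over isomorphism classes.

Take $\mathcal U=\mathcal V=[L]$ with uniform probabilities, and view $H_{F,i}(1)$ as a polynomial in the entries of $W_0,W_1$. An assignment that is injective on each side contributes a monomial encoding a copy of $(F,i)$. Suppose this monomial also occurs in $H_{F',i'}(1)$. Then $F'$ has the same number of edges and maps onto that copy, preserving labels and the root. Both trees have the same number of vertices, so the map is an isomorphism.

The polynomials are therefore linearly independent, also on the open set where all entries lie in $(1/2,1)$. Finitely many points of this set witness the independence, and each is a kernel. Add the corresponding witnesses for columns and take a mixture. Mixing does not change the values of $H_{F,i}$ within a component. ∎

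**Lemma C.2.** *For each $L\ge4$ there are a kernel and functions $a,b$ such that*

$$\Big\langle\prod_{e\in S}a(\alpha_{i(e)})\Big\rangle_F=\Big\langle\prod_{e\in S}\big(b(\beta_{j(e)})+t_e\big)\Big\rangle_F\tag{5}$$

*for every edge set $S$ if $F$ has at most three edges, and for $|S|=1$ if $F$ has at most $L$ edges.*

*Proof.* Start with the kernel of Lemma C.1. Each tree has a unique vertex function $z$ with sum zero and $z_{i(e)}=z_{j(e)}+t_e$ on every edge. Choose $a_1$ with $\langle a_1(\alpha_i)\rangle_F=z_i$ on all trees with at most $L$ edges.

For $s>0$, let $\xi,\zeta$ be independent centred two-valued variables with

$$\mathbb E\xi^2=1/s,\quad\mathbb E\xi^3=0,\qquad\mathbb E\zeta^2=1,\quad\mathbb E\zeta^3=1/s.$$

We seek $a_2,a_3$ such that $a=a_1+\xi(1+sa_2)+\zeta(1+sa_3)$ satisfies

$$\mathbb E\Big\langle\prod_{e\in S}a(\alpha_{i(e)})\Big\rangle_F=\mathbb E\prod_{e\in S}(z_{i(e)}+\xi+\zeta)\tag{6}$$

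for all required $(F,S)$. This holds for $|S|=1$ by the choice of $a_1$.

Abbreviate $a_q^e=a_q(\alpha_{i(e)})$ and $z_e=z_{i(e)}$. For $S=\{e,f\}$, the left side of (6) minus the right side is

$$\langle a_2^e+a_2^f\rangle_F+\langle a_1^ea_1^f\rangle_F-z_ez_f+sP_{F,S}.$$

For $S=\{e,f,f'\}$, it is

$$\langle a_3^e+a_3^f+a_3^{f'}\rangle_F+\sum_{\rm cyclic}\langle a_1^e(a_2^f+a_2^{f'})\rangle_F+\langle a_1^ea_1^fa_1^{f'}\rangle_F-z_ez_fz_{f'}+sP_{F,S}.$$

Each $P_{F,S}$ is a polynomial in $(a_2,a_3,s)$. The terms of order $1/s$ have cancelled, using $\langle a_1^e\rangle_F=z_e$.

These differences define a polynomial map $\Phi(a_2,a_3,s)$ into a finite-dimensional space $\mathcal E$. This space consists of the isomorphism-invariant arrays $y(F,S)$, with $|S|\in\{2,3\}$ and at most three edges in $F$, that depend on $S$ only through the multiset of its rows.

We claim that the affine map $\Phi(\cdot,\cdot,0)$ is onto $\mathcal E$. Given $y\in\mathcal E$, solve $\phi_e+\phi_f=y_{ef}$ on each tree. With two edges, take $\phi=y/2$. With three edges, take

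$$\phi_e=\tfrac12(y_{ef}+y_{ef'}-y_{ff'}).$$

If $e,f$ share a row, then $y_{ef'}=y_{ff'}$, and so $\phi_e=\phi_f$. Thus $\phi$ is an invariant function of rows. By Lemma C.1, $a_2$ can produce any pair coordinates. With $a_2$ fixed, $a_3$ can produce any triple coordinates, by Lemma C.1 with $\phi$ constant on each tree. This proves the claim.

By the implicit function theorem, $\Phi(\cdot,\cdot,s)$ has a zero for all small $s>0$, which gives (6). The same argument for columns gives $b$ satisfying (6) with $z_{j(e)}$ in place of $z_{i(e)}$, for a common $s$.

Expand $\prod_{e\in S}(b(\beta_{j(e)})+t_e)$ and use $z_{j(e)}+t_e=z_{i(e)}$. This shows that (5) holds after averaging over $(\xi,\zeta)$. Finally, take the mixture of four copies of the kernel, indexed by the values of $(\xi,\zeta)$ and weighted by their probabilities. Its expectation $\langle\cdot\rangle_F$ performs exactly this average. ∎

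### C.2 From moments to indistinguishability

A *hard block of size $\Lambda$ and gap $\rho$* is a pair of priors, indexed by $\sigma\in\{0,1\}$, on finite measures for $(X,T,Y)$ such that:

- every measure has total mass in $[\Lambda/2,4\Lambda]$ and constant treatment effect $\sigma\rho$;
- the Poisson processes with these random intensities are within total variation $1/10$.

**Lemma C.3.** *Fix $L\ge4$, and take the kernel and $a,b$ of Lemma C.2. There is $c_L>0$ such that, if*

$$K_0\ge1/c_L,\qquad\rho\le c_L,\qquad K_0\lambda^4\rho^4+K_0\lambda^{L+1}\le c_L,$$

*then there is a hard block on $[K_0]^2$ of size $K_0\lambda$ and gap $\rho$. Every row and column has mass in $[\lambda/2,4\lambda]$. For some random types, the outcome mean at $(i,j,t)$ is $\rho a(\alpha_i)$ if $\sigma=0$, and $\rho(b(\beta_j)+t)$ if $\sigma=1$.*

*Proof.* Constants here depend on $L$. The hypotheses make $\lambda$ small. Give $(i,j,t)$ the intensity $\lambda W_t(\alpha_i,\beta_j)/K_0$. Let $Y\in\{\pm1\}$ have the stated means, which lie in $[-1/2,1/2]$ for small $\rho$. Under both hypotheses, draw the types with probability proportional to

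$$\prod_i\pi(\alpha_i)\prod_j\pi'(\beta_j)\ \exp\Big(\frac\lambda{K_0}\sum_{i,j}W(\alpha_i,\beta_j)\Big).$$

The observed multigraph, with its treatment labels, has the same law under both hypotheses. The exponential cancels the normalizing factor in its Poisson likelihood. Given the graph, the types in different components are therefore independent, with law (4) on each tree. On a tree component with $q$ edges, the outcome vector $y$ has probability

$$2^{-q}\sum_S\rho^{|S|}\Big(\prod_{e\in S}y_e\Big)M_\sigma(F,S),$$

where $M_0,M_1$ are the two sides of (5).

For $q\le3$, the two laws coincide. For $4\le q\le L$, their probabilities differ by at most $C\rho^2$ and are at least $4^{-q}$. Their Kullback–Leibler divergence is then at most $C\rho^4$.

All intensities are at most $C\lambda/K_0$. The expected number of cycles, including double edges, is thus at most $\sum_{q\ge1}(C\lambda)^{2q}$. For $q\le L+1$, the expected number of $q$-edge subtrees is at most $CK_0\lambda^q$. Adding divergences over components and using the inequalities of Pinsker and Jensen gives

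$$\mathrm{TV}\le C\lambda^2+CK_0\lambda^{L+1}+C\sqrt{K_0\lambda^4\rho^4}\le1/20.$$

It remains to control the masses. There are finitely many types, so under the product prior all row and column averages of $W$ lie in $[1/2,4]$, except with probability $Ce^{-cK_0}$. Our prior has density at most $e^{C\lambda K_0}$ relative to the product prior. For small $c_L$, the exceptional probability under our prior is therefore at most $1/40$. Conditioning it away adds at most $1/20$ to the total variation. ∎

The next lemma is a form of Assouad's argument.

**Lemma C.4.** *Take $J$ independent hard blocks of size $\Lambda\ge16$ and gap $\rho$, on disjoint covariate sets, with $J\Lambda\le40n$. Draw $\sigma\in\{0,1\}^J$ uniformly. If $J\Lambda<40n$, add a separate region of mass $20n$ with fair treatment and outcome mean zero. Normalize the total measure. Every estimator based on $n$ examples then has $\epsilon_{\rm ITE}\ge c\rho^2J\Lambda/n$ with probability at least $1/4$.*

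*Proof.* Let $e_q$ be the probability, for a fresh covariate from block $q$, that the estimated effect is wrong by at least $\rho/2$. We use the estimator to build a test for $\sigma_q$.

Split the Poisson process at random into two halves. The first has mean size at least $10n$, so it supplies $n$ training examples with probability at least $0.99$. The second supplies a covariate from block $q$ with probability at least $1-e^{-4}\ge0.98$. Guess $\sigma_q$ by thresholding the estimated effect there at $\rho/2$.

The other blocks are independent of block $q$, so every test errs with probability at least $0.45$. Hence $\mathbb Ee_q\ge0.42$. The average of the $e_q$ lies in $[0,1]$, so it exceeds $0.1$ with probability at least $1/4$. Each block has probability at least $\Lambda/(360n)$, and the claim follows. ∎

### C.3 Proofs of Theorems 5.1(b) and 5.4(b)

Each construction has one candidate for each $\sigma\in\{0,1\}^J$. Its effect function is $\rho\sigma_qt$ on block $q$ and zero on the added region. A lower bound under the prior holds under some distribution in its support. For a sum of two terms, we use the class that gives the larger term.

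**The term $D/n$.** Take $J=D$, $\Lambda=16$, fair treatments and outcome mean $\sigma\rho t$. For a small constant $\rho$, this is a hard block. Use $h=0$. The embedding is constant in the discrete setting, and is an independent uniform covariate in the continuous setting. Lemma C.4 gives $cD/n$.

This proves Theorem 5.1(b) when $K\le CD$. Otherwise $K_0=\lfloor(K-1)/D\rfloor$ is large. Take $J=D$, give each block $K_0$ embedding values, and reserve one value for the added region.

**Learned discrete embedding.** On block $q$, let $\psi_\sigma$ return the row if $\sigma_q=0$ and the column otherwise. Put $\Lambda=\min\{K_0^{3/4},40n/D\}$ and $\lambda=\Lambda/K_0$. Then $K_0\lambda^4\le1$ and $K_0\lambda^5\le K_0^{-1/4}$. Lemma C.3 applies with $L=4$ and a small constant $\rho$. Lemma C.4 gives $c\min\{1,K^{3/4}D^{1/4}/n\}$.

**Given discrete embedding.** Put $\Lambda=\min\{\sqrt{K_0}/4,40n/D\}$ and $\rho=1/4$. Give each embedding value mass $\Lambda/K_0$, an independent uniform sign $\chi$, and propensity $1/2+\chi/6$. The outcome mean is $\rho(3\chi+1)/2$ if $\sigma=0$, and $\rho t$ if $\sigma=1$.

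After averaging over $\chi$, a single example has $\mathbb E[Y\mid T]=\rho T$ under both hypotheses. The data laws therefore agree unless a value repeats, which has probability at most $\Lambda^2/K_0\le1/16$. Lemma C.4 gives $c\min\{1,\sqrt{KD}/n\}$.

**Continuous embedding.** Let $J$ be the largest power of two not exceeding $D$, and put $L=\max\{4,\lceil1/(k\gamma)\rceil\}$. For a small constant $c'$, choose a dyadic $r$ within a factor two of

$$c'\min\{(J/n^4)^{1/(3k+4)},\ n^{-1/k-\gamma}\}.$$

Divide the $K=r^{-k}$ dyadic cubes of side $r$ into $J$ groups of $K_0=K/J$. Inside each cube, retain one dyadic subcube of side $r/2$. Represent position $(i,j)$ of block $q$ by a uniform point $(x^{(0)},x^{(1)})$ in the product of the $i$th and $j$th subcubes of group $q$. On this block, set $\psi_\sigma(x)=x^{(\sigma_q)}$.

Put $\lambda=40n/K$ and $\rho=r/(4\max\{1,\|a\|_\infty,\|b\|_\infty\})$. Then

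$$K_0\lambda^4\rho^4\le Cn^4r^{3k+4}/J,\qquad K_0\lambda^{L+1}\le40n(40nr^k)^L.$$

Both quantities are small and $K_0$ is large when $c'$ is small, so Lemma C.3 applies. Also $JK_0\lambda=40n$, so no region is added.

Distinct subcubes are at distance at least $r/2$, and the head values have magnitude at most $r/4$. These values therefore extend to a $1$-Lipschitz head bounded by $2$. Under every candidate embedding, each cube of side $r$ has probability in $[1/(8K),8/K]$, spread uniformly on its subcube. All embeddings are thus $2^{k+3}$-regular. Lemma C.4 gives risk at least $c_\gamma r^2$. ∎

### C.4 Proofs of Corollary 5.5 and Proposition 5.6

**Corollary 5.5.** Suppose first that $\sigma$ is known, and take a dyadic $r\asymp n^{-2/(k+2)}$. With probability tending to one, Lemma B.3 supplies order $r^{-2}$ disjoint matched pairs. By overlap, a constant fraction of them have opposite treatments. The average treated-minus-control difference has conditional bias at most $r$ and standard deviation $O(r)$.

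If $\sigma$ is unknown, compute this estimate for each block on half of the data, clipped to $[-1,1]$. Apply Theorem 5.4(a) to the two resulting candidates on the other half. The correct one has $A(g)=O_P(n^{-4/(k+2)})$, which is negligible against $n^{-8/(3k+4)}$.

For the lower bound, use the continuous construction with $J=1$ and $0<\gamma<4/(3k+4)-1/k$. This interval is nonempty because $k\ge5$. ∎

**Proposition 5.6.** Use Lemma C.2 with $L=4$. Assign types to $K$ rows and $K$ columns with frequencies within $1/K$ of $\pi,\pi'$. Give $(i,j,t)$ probability proportional to $W_t(\alpha_i,\beta_j)$. Use the two outcome laws of Lemma C.3, with a small constant $\rho$.

The prescribed matches make the examples the edges of a tree with at most three edges. Conditional on these matches, the types and labels have weights (4), with the empirical frequencies in place of $\pi,\pi'$. Replacing these frequencies by $\pi,\pi'$ changes the law by $O(1/K)$. After this replacement, the two laws of treatments and outcomes coincide by (5). ∎

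## D. Limitations

1. The lower bounds concern the hardest class of a given size. Particular classes can be easier.
2. For continuous embeddings, the chain bound needs regularity, and only Lipschitz heads are treated. When $n^{-2/k}$ determines the rate, the bounds match only up to an arbitrarily small power of $n$.
3. The noise variance in the lower bounds varies with the covariates, as is typical for binary outcomes. We make no lower-bound claim under constant noise variance.
4. Algorithm 1 compares all candidates, and we have not evaluated it empirically. Whether gradient training on the chain loss attains the same rates is open.
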